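\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{stmaryrd}
\usepackage{cite}
\DeclarePairedDelimiter{\iv}{\llbracket}{\rrbracket}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fe}{\mathsf{f}}
\newcommand{\ve}{\mathsf{v}}
\newcommand{\pe}{\mathsf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\St}{\widetilde{\mathbb{S}}}
\newcommand{\Oc}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Configuration-Constrained Tube MPC
of Difference-of-Convex Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Tube model predictive control; Difference-of-convex dynamics;
Recursive feasibility; Convergence; Minimum-norm points.
\end{keyword}

\begin{abstract}
This paper gives a short proof of the recursive feasibility and convergence
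theorem of Badalamenti, Borja-Conde, Fele, Alamo and Limon for
configuration-constrained tube model predictive control of
difference-of-convex systems. Measured from the target, the optimal plan is
the minimum-norm point of a convex set. The decrease of the optimal cost
therefore bounds both the first stage of the plan and the change made by
reoptimization, and every stage converges by induction along the horizon. The
proof needs no cost-to-travel function, no terminal value function, and no
regularity of the optimal cost. The same inequality yields an explicit
geometric rate. An example shows that the hypotheses allow the optimal cost to
be discontinuous at the target.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Tube model predictive control (MPC) handles uncertainty by planning a sequence
of sets that the state cannot leave. In configuration-constrained tube MPC
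(CC-TMPC)~\cite{cctmpc}, these sets are polytopes whose vertices are linear in
the decision variables, and the input is interpolated from inputs attached to
the vertices~\cite{gutman}. Badalamenti, Borja-Conde, Fele, Alamo and
Limon~\cite{source} recently carried this design over to difference-of-convex
(DC) dynamics, using the directional bounds of~\cite{fiacchini}. Their main
result~\cite[Thm.~11]{source} states that the controller stays feasible, that
its optimal cost tends to zero, and that every stage of the optimal plan tends
to a prescribed target.

The proof in~\cite{source} follows the one for linear systems
in~\cite[Thm.~1, Cor.~1]{tracking}, on which \cite{efficient,periodic} also
rely. It eliminates the inputs through two auxiliary optimization problems,
which define a cost-to-travel function~\cite{dissipativity} and a terminal
value function, and it proves a descent lemma relating the two. The standard
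comparison with the shifted plan~\cite{mayne} then shows that the cost of the
\emph{first} stage tends to zero. Convergence of the \emph{whole} cost is
inferred from this without a separate argument. In MPC theory, that step is
usually justified by an upper bound on the optimal cost that vanishes as the
state approaches the target~\cite[Ch.~2]{rmd}. We show that such a bound need
not exist under the hypotheses of~\cite{source}.

This paper proves the theorem in full, without the auxiliary problems, the
descent lemma, or an upper bound. The new optimal plan is the minimum-norm
point of a convex set that contains the shifted plan. It is therefore cheaper
than the shifted plan by at least the squared distance between them. These
distances must then tend to zero, so each stage of the plan inherits the
convergence of the stage before it. The ingredients are classical. Treating
the cost as a squared norm of a decision vector that is shifted linearly is
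familiar from~\cite{chisci}, and telescoping the projection inequality is a
standard device for projection algorithms~\cite{bauschke}. The contribution is
to combine them here, which to our knowledge has not been done. The
feasibility argument is that of~\cite{source,tracking} in condensed form.

Section~\ref{sec:problem} fixes the setting, and
Section~\ref{sec:propagation} proves the only lemma we need.
Section~\ref{sec:mpc} states the controller, proves the theorem, and derives a
rate. Section~\ref{sec:example} gives the example, and
Section~\ref{sec:conclusions} concludes. The proof of the theorem uses neither
the rate nor the example.

\textit{Notation}: We write $(a,b)$ for stacked column vectors,
$\|z\|_Q^2=z^\top Qz$, and $\iv{c,d}=\{c,\ldots,d\}$. The symbols $\I$,
$\mathbf 1$, $\operatorname{blkd}$ and $\operatorname{conv}$ stand for the
identity matrix, the all-ones vector, a block-diagonal matrix and the convex
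hull, and $\Delta^{n-1}$ is the unit simplex of $\R^n$. Inequalities between
vectors, and convexity of vector maps, are meant in each component.

\section{Problem Formulation}
\label{sec:problem}

This section recalls the system class and the tube parameterization
of~\cite{source}.

\subsection{Uncertain DC Systems}

The plant is
\begin{equation}
\label{eq:sys}
x_{t+1}=f(x_t,u_t,\theta_t)+w_t,
\end{equation}
with constraints $x_t\in\mathbb X\subset\R^{n_x}$ and
$u_t\in\mathbb U\subset\R^{n_u}$, and arbitrary uncertainties
$w_t\in\mathbb W$ and
$\theta_t\in\Theta=\operatorname{conv}\{\theta^1,\ldots,\theta^\pe\}$. All
four sets are nonempty, compact and convex. On
$\mathcal Z=\mathbb X\times\mathbb U\times\Theta$ we have $f=g-h$, with $g$
and $h$ finite and convex. We fix affine maps $g^L\le g$ and $h^L\le h$ on
$\mathcal Z$. In~\cite{source} these are subgradient linearizations at a
reference point, but any affine minorants will do.

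\subsection{Polytopic Tube Sections}

Tube sections have the form $X(y)=\{x\mid Fx\le y\}$, with $y\in\R^\fe$ and a
fixed matrix $F$. The design data also include matrices $E$ and
$W_1,\ldots,W_\ve$ such that
\begin{equation}
\label{eq:vertices}
X(y)=\operatorname{conv}\{W_1y,\ldots,W_\ve y\}
\quad\text{if } Ey\le0.
\end{equation}
A vector $\bfu\in\R^{n_u\ve}$ lists one input for each vertex, and $U_j\bfu$
denotes its $j$-th block.

\section{Convex Bound for Tube Propagation}
\label{sec:propagation}

Split $F=F_+-F_-$ into its entrywise positive and negative parts. The
directional bounds of~\cite{fiacchini,source}, stacked over the rows of $F$,
are
\[
\widetilde f_F\coloneqq F_+(g-h^L)+F_-(h-g^L).
\]
Since $F_+$ and $F_-$ have nonnegative entries, $\widetilde f_F$ is convex on
$\mathcal Z$, and
\begin{equation}
\label{eq:bound}
\widetilde f_F-Ff=F_+(h-h^L)+F_-(g-g^L)\ge0.
\end{equation}
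Define $d\in\R^\fe$ by $d_l=\max_{w\in\mathbb W}(Fw)_l$. Let $\St$ be the set
of triples $(y,\bfu,y^+)$ such that
\begin{gather*}
Ey\le0,\qquad W_jy\in\mathbb X,\qquad U_j\bfu\in\mathbb U,\\
\widetilde f_F(W_jy,U_j\bfu,\theta^i)+d\le y^+
\end{gather*}
for all $j\in\iv{1,\ve}$ and $i\in\iv{1,\pe}$. These constraints are convex,
so $\St$ is convex.

\begin{lem}
\label{lem:step}
Let $(y,\bfu,y^+)\in\St$. Then $X(y)\subseteq\mathbb X$. If
$\lambda\in\Delta^{\ve-1}$, $x=\sum_j\lambda_jW_jy$ and
$u=\sum_j\lambda_jU_j\bfu$, then $u\in\mathbb U$ and
$f(x,u,\theta)+w\in X(y^+)$ for all $\theta\in\Theta$ and $w\in\mathbb W$.
\end{lem}

\begin{pf}
The first two claims follow from~\eqref{eq:vertices} and the convexity of
$\mathbb X$ and $\mathbb U$. Write $\theta=\sum_i\sigma_i\theta^i$ with
$\sigma\in\Delta^{\pe-1}$. By~\eqref{eq:bound} and Jensen's inequality,
\begin{align*}
&F\big(f(x,u,\theta)+w\big)\le\widetilde f_F(x,u,\theta)+d\\
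&\qquad\le\sum_{i,j}\sigma_i\lambda_j
\big(\widetilde f_F(W_jy,U_j\bfu,\theta^i)+d\big)\le y^+,
\end{align*}
which is the last claim.\qed
\end{pf}

\section{Closed-Loop Analysis of Nonlinear CC-TMPC}
\label{sec:mpc}

We first state the controller of~\cite{source}, and then analyze it in
coordinates centered at the target.

\subsection{Control Law}

Fix a horizon $N\ge1$, weights $Q,P\succ0$, a factor $\gamma\in[0,1)$, and a
target $(y^\circ,\bfu^\circ)$. A \emph{plan} $\{y_k,\bfu_k\}_{k=0}^N$ is
identified with the vector
\[
\xi=(\xi_0,\ldots,\xi_N),\qquad
\xi_k\coloneqq(y_k-y^\circ,\bfu_k-\bfu^\circ).
\]
With $H\coloneqq\operatorname{blkd}(Q,\ldots,Q,P)$, the problem solved at the
state $x$ is
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min_\xi\quad&\|\xi\|_H^2=\sum_{k=0}^{N-1}\|\xi_k\|_Q^2+\|\xi_N\|_P^2\\
\text{s.t.}\quad&Fx\le y_0,\label{eq:init}\\
&(y_k,\bfu_k,y_{k+1})\in\St,\quad k\in\iv{0,N\!-\!1},\label{eq:tube}\\
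&(y_N,\bfu_N,\gamma y_N+(1-\gamma)y^\circ)\in\St.\label{eq:term}
\end{align}
\end{subequations}
For each $x$, the feasible plans form a convex set. Let $\mathbb X_N$ be the
set of $x\in\mathbb X$ for which it is nonempty. For such $x$, let $\Oc(x)$ be
the optimal cost and $\{y_k^*(x),\bfu_k^*(x)\}_{k=0}^N$ the optimal plan. As
in~\cite{source}, the definition of the controller presupposes that the
minimum is attained. This is automatic if $g$ and $h$ are lower
semicontinuous, because $\St$ is then closed.

By~\eqref{eq:vertices} and~\eqref{eq:init}, we have
$x=\sum_j\lambda_jW_jy_0^*(x)$ for some $\lambda\in\Delta^{\ve-1}$. The
feedback is
\begin{equation}
\label{eq:law}
\mu(x)\coloneqq\sum_{j=1}^{\ve}\lambda_jU_j\bfu_0^*(x).
\end{equation}
We allow any such $\lambda$, including the minimum-effort choice made
in~\cite{source}.

\subsection{Recursive Feasibility and Convergence}

The following statement is~\cite[Thm.~11]{source}.

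\begin{thm}
\label{thm:main}
Assume that $Q+\gamma^2P\preceq P$, $(y^\circ,\bfu^\circ,y^\circ)\in\St$, and
$x_0\in\mathbb X_N$. Along every trajectory of~\eqref{eq:sys} with
$u_t=\mu(x_t)$,
\begin{enumerate}[label=(\roman*)]
\item $x_t\in\mathbb X_N$ for all $t\in\mathbb N$;
\item $\Oc(x_t)\to0$ and
$(y_k^*(x_t),\bfu_k^*(x_t))\to(y^\circ,\bfu^\circ)$ as $t\to\infty$, for every
$k\in\iv{0,N}$.
\end{enumerate}
\end{thm}

\begin{pf}
Write $\xi^t$ for the optimal plan at $x_t$, and define the shift
$A\xi\coloneqq(\xi_1,\ldots,\xi_N,\gamma\xi_N)$.

$(i)$ Let $x_t\in\mathbb X_N$. We show that $A\xi^t$ is feasible at $x_{t+1}$.
Let $\tau_0,\ldots,\tau_N\in\St$ be the triples of $\xi^t$ that appear
in~\eqref{eq:tube}--\eqref{eq:term}. The triples of $A\xi^t$ are
\[
\tau_1,\ \ldots,\ \tau_N,\quad
\gamma\tau_N+(1-\gamma)(y^\circ,\bfu^\circ,y^\circ),
\]
and they lie in the convex set $\St$. Lemma~\ref{lem:step}, applied to
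$\tau_0$ and $\tau_1$, gives $x_{t+1}\in X(y_1^*(x_t))\subseteq\mathbb X$.
Thus~\eqref{eq:init} holds as well, and $x_{t+1}\in\mathbb X_N$.

$(ii)$ Put $e^t\coloneqq A\xi^t-\xi^{t+1}$. By~$(i)$ and convexity,
$\xi^{t+1}+se^t$ is feasible at $x_{t+1}$ for all $s\in[0,1]$. Its cost is
least at $s=0$, so $(\xi^{t+1})^\top He^t\ge0$. Hence
\begin{equation}
\label{eq:key}
\begin{aligned}
\|\xi^{t+1}\|_H^2+\|e^t\|_H^2&\le\|A\xi^t\|_H^2\\
&=\sum_{k=1}^{N}\|\xi_k^t\|_Q^2+\gamma^2\|\xi_N^t\|_P^2\\
&\le\|\xi^t\|_H^2-\|\xi_0^t\|_Q^2,
\end{aligned}
\end{equation}
where the last step uses $Q+\gamma^2P\preceq P$. Summing over $t$ gives
$\sum_t(\|\xi_0^t\|_Q^2+\|e^t\|_H^2)\le\Oc(x_0)$, so $\xi_0^t\to0$ and
$e^t\to0$. The $k$-th block of the definition of $e^t$ reads
\begin{equation}
\label{eq:blocks}
\xi_{k+1}^t=\xi_k^{t+1}+e_k^t,\qquad k\in\iv{0,N\!-\!1}.
\end{equation}
By induction on $k$, we get $\xi_k^t\to0$ for every $k\in\iv{0,N}$, and
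therefore $\Oc(x_t)=\|\xi^t\|_H^2\to0$.\qed
\end{pf}

\subsection{Convergence Rate}

Relations~\eqref{eq:key} and~\eqref{eq:blocks} also give a rate, which is not
part of the result in~\cite{source}. It depends only on the weights and the
horizon.

\begin{cor}
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\kappa\ge1$ satisfy
$P\preceq\kappa Q$. Then, for all $t\in\mathbb N$,
\[
\Oc(x_{t+N+1})\le\Big(1-\frac1{\kappa(N+1)}\Big)\Oc(x_t).
\]
\end{cor}

\begin{pf}
Iterating~\eqref{eq:blocks} gives
\[
\xi_k^t=\xi_0^{t+k}+\sum_{j=0}^{k-1}e_j^{t+k-1-j},\qquad k\in\iv{0,N}.
\]
Each right-hand side has at most $N+1$ terms. A block $e_j^r$ can occur only
for $k=r-t+j+1$, and only if $j<N$ and $r\in\iv{t,t+N}$. The Cauchy--Schwarz
inequality and~\eqref{eq:key} therefore yield
\begin{align*}
\Oc(x_t)&\le\kappa\sum_{k=0}^N\|\xi_k^t\|_Q^2\\
&\le\kappa(N+1)\sum_{r=t}^{t+N}\big(\|\xi_0^r\|_Q^2+\|e^r\|_H^2\big)\\
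&\le\kappa(N+1)\big(\Oc(x_t)-\Oc(x_{t+N+1})\big).
\end{align*}
Rearranging proves the claim.\qed
\end{pf}

\section{Analytical Example}
\label{sec:example}

We show that, under the hypotheses of Theorem~\ref{thm:main}, the optimal cost
can stay away from zero while both the state and the first stage of the
optimal plan approach the target. The construction adapts the classical
discontinuity of the convex function $b^2/c$ at the
origin~\cite[\S10]{rockafellar}.

Let $\varphi$ be the squared distance to the closed convex cone
\[
K=\{(b,c,u)\mid c\ge0,\ u\ge0,\ b^2\le cu\}.
\]
The function $\varphi$ is convex and continuously differentiable. For
$x=(a,b,c)$, consider
\[
f(x,u)=\big(\varphi(b,c,u),\ a,\ c/2\big),
\]
with $\mathbb X=[-1,0]^2\times[0,1]$, $\mathbb U=[0,1]$, $\Theta=\{0\}$ and
$\mathbb W=\{0\}$. Take $g=f$ and $h=0$. Linearization at
$\bar x=(-\frac12,-\frac14,\frac12)$ and $\bar u=\frac12$, near which
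$\varphi$ vanishes, gives $g^L=(0,a,c/2)$ and $h^L=0$.

The tube sections are boxes: $F=[\I\ \ {-\I}]^\top$, the condition $Ey\le0$
orders the lower and upper bounds, and the $W_jy$ are the eight corners. Then
$\widetilde f_F=(f,-g^L)$, which equals $Ff$ whenever $(b,c,u)\in K$. The
choices $(y^\circ,\bfu^\circ)=0$, $N=2$, $\gamma=\frac12$, $Q=\I$ and $P=2\I$
meet the hypotheses of the theorem. The target lies on the boundary of the
constraints, as those hypotheses permit.

For $s\in(0,\frac12]$, set
\begin{gather*}
p_0=(-s,0,2s^2),\qquad p_1=(0,-s,s^2),\\
p_2=(0,0,s^2/2).
\end{gather*}
The inputs $0,1,0$ steer $p_0$ to $p_1$, $p_2$ and $\gamma p_2$ in turn, with
$(b,c,u)\in K$ at each step. Hence $y_k=Fp_k$, $\bfu_0=\bfu_2=0$,
$\bfu_1=\mathbf 1$ is a feasible plan at $p_0$.

Now take any feasible plan at $p_0$. Since $f(p_0,u)=p_1$ for every
$u\in\mathbb U$, Lemma~\ref{lem:step} gives $p_1\in X(y_1)$. By the same
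lemma, some convex combination $u$ of the entries of $\bfu_1$ satisfies
$f(p_1,u)\in X(y_2)\subseteq\mathbb X$. This forces $\varphi(-s,s^2,u)=0$,
that is, $u\ge1$, and so $\|\bfu_1\|\ge1$. Moreover, the plan remains feasible
when $(y_0,\bfu_0)$ is replaced by $(Fp_0,0)$, because
$\widetilde f_F(p_0,0)=Fp_1\le y_1$. For the optimal plan, these two facts
give
\[
\Oc(p_0)\ge1,\qquad\|(y_0^*(p_0),\bfu_0^*(p_0))\|\le\|Fp_0\|.
\]
As $s\to0$, the state $p_0$ and the first stage tend to zero, whereas the cost
does not tend to $\Oc(0)=0$.

A vanishing first stage alone therefore does not imply a vanishing cost. Along
a closed-loop trajectory, the term $\|e^t\|_H^2$ in~\eqref{eq:key} supplies
what is missing, by tying each optimal plan to the next.

\section{Conclusions}
\label{sec:conclusions}

The closed-loop theorem for CC-TMPC of DC systems follows from two elementary
facts. Jensen's inequality makes the shifted plan feasible, and the projection
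inequality makes the new optimal plan approach the shifted one. The argument
covers discontinuous optimal costs and gives a geometric rate that does not
depend on the plant.

A natural next question is whether a similar argument simplifies the schemes
with artificial targets in~\cite{tracking,periodic}, whose costs are no longer
squared distances to a fixed point.

\begin{thebibliography}{10}

\bibitem{source}
F.~Badalamenti, J.~A. Borja-Conde, F.~Fele, T.~Alamo, and D.~Limon.
\newblock Configuration-constrained tube {MPC} for difference-of-convex
nonlinear systems.
\newblock {\em arXiv preprint arXiv:2609.07809}, 2026.

\bibitem{periodic}
F.~Badalamenti, J.~A. Borja-Conde, S.~K. Mulagaleti, B.~Houska, A.~Bemporad,
and M.~E. Villanueva.
\newblock Configuration-constrained tube {MPC} for periodic operation.
\newblock {\em arXiv preprint arXiv:2512.04239}, 2025.

\bibitem{tracking}
F.~Badalamenti, S.~K. Mulagaleti, A.~Bemporad, B.~Houska, and M.~E.
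Villanueva.
\newblock Configuration-constrained tube {MPC} for tracking.
\newblock {\em IEEE Control Systems Letters}, 2024. arXiv:2405.03629.

\bibitem{efficient}
F.~Badalamenti, S.~K. Mulagaleti, M.~E. Villanueva, B.~Houska, and
A.~Bemporad.
\newblock Efficient configuration-constrained tube {MPC} via variables
restriction and template selection.
\newblock In {\em Proceedings of the 64th IEEE Conference on Decision and
Control}, pages 1783--1789, 2025.

\bibitem{bauschke}
H.~H. Bauschke and J.~M. Borwein.
\newblock On projection algorithms for solving convex feasibility problems.
\newblock {\em SIAM Review}, 38(3):367--426, 1996.

\bibitem{chisci}
L.~Chisci, J.~A. Rossiter, and G.~Zappa.
\newblock Systems with persistent disturbances: Predictive control with
restricted constraints.
\newblock {\em Automatica}, 37(7):1019--1028, 2001.

\bibitem{fiacchini}
M.~Fiacchini, T.~Alamo, and E.~F. Camacho.
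\newblock On the computation of convex robust control invariant sets for
nonlinear systems.
\newblock {\em Automatica}, 46(8):1334--1338, 2010.

\bibitem{gutman}
P.-O. Gutman and M.~Cwikel.
\newblock Admissible sets and feedback control for discrete-time linear
dynamical systems with bounded controls and states.
\newblock {\em IEEE Transactions on Automatic Control}, 31(4):373--376, 1986.

\bibitem{mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert.
\newblock Constrained model predictive control: Stability and optimality.
\newblock {\em Automatica}, 36(6):789--814, 2000.

\bibitem{rmd}
J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl.
\newblock {\em Model Predictive Control: Theory, Computation, and Design}.
\newblock Nob Hill Publishing, Santa Barbara, CA, 2nd edition, 2020.

\bibitem{rockafellar}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, Princeton, NJ, 1970.

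\bibitem{dissipativity}
M.~E. Villanueva, E.~De~Lazzari, M.~A. M{\"u}ller, and B.~Houska.
\newblock A set-theoretic generalization of dissipativity with applications in
tube {MPC}.
\newblock {\em Automatica}, 122:109179, 2020.

\bibitem{cctmpc}
M.~E. Villanueva, M.~A. M{\"u}ller, and B.~Houska.
\newblock Configuration-constrained tube {MPC}.
\newblock {\em Automatica}, 163:111543, 2024.

\end{thebibliography}

\end{document}
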